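# Bounce Rate Optimization with Two-Way Links

Claude

*Autonomous unpublished manuscript*

## Abstract

On many content platforms a link works in both directions: tagging an item puts the item on the tag's page and the tag on the item's page. We study how to add $k$ such links to an undirected site so as to maximize the expected length of a user's random walk. This objective is neither monotone nor submodular.

For links to one new page, we give an $O(\min\{\log k,\,1/(1-p)\})$-approximation, where $p$ bounds the probability of clicking from an old page to the new one. For unit-weight links placed anywhere, with parallel links and loops allowed, we efficiently find a star that is within a factor of the optimum logarithmic in $k$ and in the site's largest effective resistance. On unweighted $n$-vertex graphs, this is an $O(\log nk)$-approximation for maximizing a hitting time by adding $k$ such edges.

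Under the Small-Set Expansion Hypothesis, neither problem has a constant-factor approximation on weighted sites, and the dependence on $p$ is optimal up to a constant.

## 1. Introduction

### 1.1. Application to tagging platforms

A platform that receives new content must decide where to attach it. Rosenfeld & Globerson (2016) choose $k$ links to maximize the probability that a user *reaches* the new page. Shao & Xue argue that a platform cares more about how long the user *stays*. They show that this objective is NP-hard and not monotone, and propose a greedy heuristic without a guarantee.

The difficulty is feedback. A user may return to the new page many times, so small changes in the chance of leaving are greatly amplified. With one-way links, this rules out any general guarantee (Proposition 2). Tags, which motivate both papers, are two-way links, and we show that this makes the problem approximable however strong the feedback is.

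We also ask how much a platform loses by sending all of its new links to one page. The loss turns out to be only logarithmic.

### 1.2. Modeling as an electrical network

An undirected site is an electrical network in which leaving means flowing to the ground. The time that users spend after reaching a new page is, within a factor of two,

$$\frac{\text{reach}\times\text{volume}}{\text{leakage}}.$$

All three quantities are monotone and submodular. That alone does not make the ratio tractable, but they also share one Green function, whose level sets control the leakage. We obtain three results.

1. **One new page.** For arbitrary candidate links and weights, there is an $O(\min\{\log k,1/(1-p)\})$-approximation (Theorem 12). The factor is constant on unweighted sites with one candidate per page.
2. **The whole site.** For $k$ arbitrary unit-weight links, with parallel links and loops allowed, there is an $O(\log(2k(R+1)))$-approximation whose output is a star (Theorem 13). Here $R$ is the largest effective resistance from a page to the exit.
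3. **Limits.** Under the Small-Set Expansion Hypothesis, the factor $O(1/(1-p))$ is optimal for fixed $p$, and the whole-site problem has no constant-factor approximation on weighted sites (Theorems 3 and 4).

### 1.3. Brief Outline

Sec. 2 reviews earlier work and Sec. 3 defines the problems. Sec. 4 proves hardness and then the structural results. Sec. 5 assembles the algorithm, Sec. 6 gives two examples, and Sec. 7 concludes.

## 2. Related Work

The closest papers are (Shao & Xue), whose objective we use, and (Rosenfeld & Globerson, 2016), whose greedy algorithm is our subroutine. Rosenfeld and Globerson note that a tag adds both an incoming and an outgoing link, which makes the traffic through an item nonmonotone. This is one of their reasons for optimizing reach instead. Olsen et al. (2010) use reach as a proxy for PageRank, with a factor that depends on the damping parameter.

Edge addition has mostly been studied for *decreasing* hitting times. Adriaens et al. (2023) give a bicriteria algorithm based on supermodularity, and Gionis et al. (2026) optimize a one-step proxy. We know of no earlier approximation guarantee for either of our maximization problems.

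General submodular methods do not suffice. In the value-oracle model, minimizing a submodular cost over sets of a given size, or trading it against a submodular benefit, has lower bounds of nearly $\sqrt n$ (Svitkina & Fleischer, 2011; Iyer & Bilmes, 2013).

Several of our tools are borrowed. The relations among capacity, energy, Green functions and exit times are classical (Benjamini et al., 1995; Telcs, 2006; Lyons & Peres, 2016). Sweeping the level sets of a vector grown from one seed comes from local partitioning (Andersen et al., 2006). The integration in Theorem 9 follows the method of Talenti (1976) and Maz'ya (2011). Meyerson & Tagiku (2009) replace arbitrary new edges by a star in a shortest-path problem.

## 3. Problem Formulation

A *site* has pages $[n]$, a symmetric matrix $W=[w_{ij}]$ of nonnegative link weights, exit weights $\kappa_i\ge0$, and an entry distribution $\pi$ on $[n]$. Put $d_i=\kappa_i+\sum_jw_{ij}$. A user at $i$ clicks to $j$ with probability $w_{ij}/d_i$ and leaves with probability $\kappa_i/d_i$. All data are rational, and every page has a path to a page with positive exit weight.

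The objective $f$ is the expected number of clicks, which is one less than the expected number of page views. Its value before any link is added is $f_0$.

Let $L=\operatorname{diag}(d)-W$ and $G=L^{-1}$. We use these standard facts.

- $G$ is symmetric, positive definite and entrywise nonnegative, and $G\kappa=\mathbf 1$.
- From $i$, the expected number of views of $j$ is $G_{ij}d_j$, and the probability of reaching $j$ is $G_{ij}/G_{jj}$. Hence $R=\max_jG_{jj}$ bounds every entry of $G$.
- Increasing the diagonal of $L$ can only decrease the entries of its inverse.

If $h=G_{\cdot z}/G_{zz}$ lists the probabilities of reaching a page $z$, then the expected number of views starting from $z$ is

$$(Gd)_z=\frac{(Gd)_z}{(G\kappa)_z}=\frac{d^\top h}{\kappa^\top h}.\tag{1}$$

We consider two problems.

**Tagging.** A new page $\sigma$ has a loop weight and an exit weight $\kappa_\sigma$, with sum $d_\sigma$. It is *blank* if $d_\sigma=0$. We are given a set $N$ of candidates. Candidate $u$ is a two-way link of weight $a_u>0$ between $\sigma$ and an old page $i(u)$. Choose $S\subseteq N$ with $|S|\le k$ to maximize $f(S)$. Let $p<1$ be the largest one-step probability of moving from an old page to $\sigma$ when all candidates are added.

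With one candidate per page, the rows of the old pages satisfy the three constraints of (Shao & Xue). Unlike in their model, the outgoing links of $\sigma$ also depend on $S$.

**Relinking.** Choose a multiset $F$ of at most $k$ unit-weight links between arbitrary pages to maximize $f(F)$. Each link has two *ends*, so a loop at $i$ adds 2 to $w_{ii}$. If $\gamma_i$ counts the ends at $i$, then

$$f(F)+1=\pi^\top L_F^{-1}(d+\gamma),\qquad L_F=L+\sum_{\{i,j\}\in F}(\mathbf 1_i-\mathbf 1_j)(\mathbf 1_i-\mathbf 1_j)^\top.\tag{2}$$

In both problems, an $\alpha$-approximation returns at least $1/\alpha$ of the optimum.

We need some notation for Tagging. For a vector $y$ on pages, write $y_u=y_{i(u)}$. Let $a(S)=\sum_{u\in S}a_u$, and let the diagonal matrix $A_S$ hold the total weight of $S$ at each page. The probabilities $h_S$ of reaching $\sigma$ from the old pages solve $(L+A_S)h_S=A_S\mathbf 1$. For $\nu\ge0$, define the *current*, *capacity* and *reach* by

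$$x_S(u)=a_u(1-h_S(u)),\qquad \operatorname{cap}(S)=\sum_{u\in S}x_S(u),\qquad c_\nu(S)=\nu^\top h_S.$$

Since $Lh_S=\sum_{u\in S}x_S(u)\mathbf 1_{i(u)}$ and $G$ is symmetric,

$$c_\nu(S)=\sum_{u\in S}(G\nu)_u\,x_S(u),\qquad\text{and in particular}\quad c_\kappa=\operatorname{cap}.\tag{3}$$

We also have Dirichlet's principle, whose minimizer is $h_S$:

$$\operatorname{cap}(S)=\min_\chi\Big[\chi^\top L\chi+\sum_{u\in S}a_u(\chi_u-1)^2\Big].\tag{4}$$

Finally, define the *volume* $V$ and the proxy $\Lambda$, with $\Lambda(\emptyset)=0$:

$$V(S)=d_\sigma+a(S)+c_d(S),\qquad \Lambda(S)=\frac{c_\pi(S)\,V(S)}{\kappa_\sigma+\operatorname{cap}(S)}.$$

**Lemma 1.** *For every $S\subseteq N$, $\ \Lambda(S)\le f(S)\le f_0+2\Lambda(S)$.*

*Proof.* Let $S\neq\emptyset$, and apply (1) at $\sigma$ in the enlarged site. The denominator is $\kappa_\sigma+\operatorname{cap}(S)$. The numerator is $V(S)+\sum_{u\in S}a_uh_S(u)$, which lies between $V(S)$ and $2V(S)$. So the expected number of clicks from the first click into $\sigma$ onward lies between $\Lambda(S)$ and $2\Lambda(S)$.

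All other clicks belong to the initial walk among the old pages. Transition probabilities among those pages have only decreased, so these clicks contribute at most $f_0$. □

## 4. Theoretical Results

### 4.1. Hardness

We first explain why we restrict attention to two-way links.

**Proposition 2.** *In the one-way model of (Shao & Xue), approximating the optimum within any polynomial factor is NP-hard.*

*Proof.* It is NP-hard to decide whether $k$ vertices other than $s,t$ can meet all $s$–$t$ paths of at most five edges (Baier et al., 2010). Given such an instance on $n$ vertices, let $\varepsilon=2^{-n}$.

Users enter at $s$ and leave at $t$. From any page other than $t$, they move to each neighbour with probability $\varepsilon$, and otherwise to $s$. A linked page instead sends everyone to $\sigma$, which sends everyone to $s$. Linking $s$ or $t$ has no effect.

If $S$ meets all short paths, an excursion from $s$ reaches $t$ with probability at most $(n\varepsilon)^6$, so $f(S)\ge(n\varepsilon)^{-6}$. Otherwise this probability is at least $\varepsilon^5$. An excursion has at most four clicks in expectation, so then $f(S)\le4\varepsilon^{-5}$. □

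For two-way links we use the **Small-Set Expansion Hypothesis** (SSEH) of Raghavendra & Steurer (2010). It states that for every $\eta>0$ there is $\delta>0$ for which the following cases are NP-hard to distinguish. The input is a regular $n$-vertex graph with normalized adjacency matrix $P$, and $m=\delta n$.

- **Yes:** some set $X$ of size $m$ has $\mathbf 1_X^\top P\mathbf 1_X\ge(1-\eta)m$.
- **No:** every set $X$ of size $m$ has $\mathbf 1_X^\top P\mathbf 1_X\le\eta m$.

We may assume that $m$ exceeds any given constant. In the No case, for every positive integer $M$,

$$y^\top Py'\le9M^2\eta m\quad\text{whenever } y,y'\in[0,1]^n\text{ have sums at most }Mm.\tag{5}$$

Indeed, the maximum is attained at indicator vectors. Each support splits into at most $3M$ parts of size at most $\lfloor m/2\rfloor$, and any two parts lie in a common set of size $m$.

**Theorem 3.** *Assume SSEH. Fix a rational $p_0<1$ with $C=p_0/(1-p_0)\ge32$. It is NP-hard to approximate Tagging within $C/32$ on instances with $p\le p_0$.*

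*Proof.* Let $M=\lceil2C\rceil$ and $\eta=1/(9M^2C)$. Each vertex becomes a page, with $W=P$, exit weight $1/C$, and one candidate of weight $C$. Add an isolated page $z$ with exit weight 1 and a candidate of weight 1. All users enter at $z$. Set $d_\sigma=\kappa_\sigma=m/C$ and $k=m+1$.

Then $p\le p_0$ and $f_0=0$. Only sets $S=X\cup\{z\}$ with $|X|\le m$ have positive value. For these, $c_\pi(S)=1/2$, and the denominator of $\Lambda(S)$ is

$$D=m/C+\operatorname{cap}(X)+1/2.$$

In the Yes case, (4) with $\chi=\mathbf 1_X$ gives $\operatorname{cap}(X)\le(\eta+1/C)m$. Thus $D\le4m/C$. As $V(S)\ge Cm$, we get $f(S)\ge C^2/8$.

In the No case, let $h$ be $h_X$ restricted to the graph. We have $\operatorname{cap}(X)=\sum_{i\in X}(Lh)_i\le2m$, so (3) gives $\mathbf 1^\top h=C\operatorname{cap}(X)\le Mm$. Also $h\ge1/2$ on $X$. By (5),

$$\operatorname{cap}(X)\ge|X|/2-\mathbf 1_X^\top Ph\ge|X|/2-m/C.$$

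Therefore

$$V(S)=m/C+C|X|+(C+1)\operatorname{cap}(X)+3/2\le(3C+1)D,$$

and Lemma 1 gives $f(S)\le3C+1<4C$. □

The next reduction treats a nonexpanding set as a battery. In the Yes case, many batteries can be wired in series.

**Theorem 4.** *Assume SSEH. It is NP-hard to approximate Relinking on weighted sites within any constant.*

*Proof.* Fix a large integer $J$, and set

$$\theta=\frac1{4J},\qquad \eta=\frac{\theta^{J+1}}{432J^2},\qquad \varepsilon=\frac1{3Jn},\qquad k=2Jm.$$

For $j=1,\dots,J$, stage $j$ consists of two copies $E_j,D_j$ of the vertex set, with weights $\varepsilon\theta^jP$ between them. Pages of $D_j$ have exit weight $\varepsilon\theta^j$, and pages of $E_j$ have none. An isolated page $z$ has exit weight $\kappa_z=\varepsilon\theta^{J+1}m$ and a loop of weight $Y$.

Let $\nu$ equal $\varepsilon\theta^j$ on each $E_j$ and zero elsewhere, and let $\pi=\nu/\|\nu\|_1$. The vector $\phi^0=G\nu$ equals 2 on each $E_j$, 1 on each $D_j$, and 0 at $z$.

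For a solution $F$, put $\phi=L_F^{-1}\nu$. Neither $\phi$ nor $R$ depends on $Y$. We have $0\le\phi\le R$, because $L_F\succeq L$ and $\|\nu\|_1\le1$. Let $d'$ be $d$ without the loop, and choose $Y=R(\mathbf 1^\top d'+2k)+1$. Then (2) gives

$$\big|\,\|\nu\|_1f(F)/Y-\phi_z\big|\le1.$$

It thus suffices to achieve $\phi_z\ge J/2-1$ in the Yes case, and to prove $\phi_z\le2$ for every $F$ in the No case.

*Yes case.* For $j<J$, group $j$ consists of the copies of $X$ in $E_j$ and $D_{j+1}$. Group $J$ consists of $z$ and the copy of $X$ in $E_J$. Connect each group by a star, using at most $k$ links in total.

Let $\chi$ equal $j/2$ on group $j$ and zero elsewhere. Then $L_F\chi=L\chi$. Put $\xi=\nu-L\chi$, which is nonnegative outside the groups. On group $j$, $\nu$ sums to $\varepsilon\theta^jm$, while $L\chi$ sums to at most

$$\varepsilon\theta^jm\,(1/2+\eta J/2+\theta J)\le\varepsilon\theta^jm.$$

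So $\xi$ has a nonnegative sum on each group. Since $\mathbf 1^\top d'\le2\varepsilon n$, we also have $\|\xi\|_1\le\varepsilon n+2J\varepsilon n\le1$.

The vector $L_F^{-1}\mathbf 1_z\ge0$ is the potential of a unit current. No edge carries more than that current, so within each group the potential differs from its value at the center by at most 1. Hence

$$\phi_z-J/2=\xi^\top L_F^{-1}\mathbf 1_z\ge-\|\xi\|_1\ge-1.$$

*No case.* Suppose $\phi_z>2$. Let $U$ be the set of pages touched by $F$, and let $Z=\{i\in U:\phi_i>2\}$. Then $z\in Z$ and $|U|\le4Jm$.

Let $g_i$ be the probability that the original walk from $i$ meets $U$ and first does so in $Z$. Thus $g=\mathbf 1_Z$ on $U$. The vector $Lg$ is zero off $U$, nonnegative on $Z$, and equal to $-Wg$ on $U\setminus Z$. Since $L(\phi-\phi^0)=-(L_F-L)\phi$,

$$(Lg)^\top(\phi-\phi^0)=-\sum_{\{i,i'\}\in F}(g_i-g_{i'})(\phi_i-\phi_{i'})\le0.$$

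On $Z$ we have $\phi-\phi^0>0$. On $U\setminus Z$, this difference is at most 0 in each $E_j$ and at most 1 in each $D_j$. It follows that

$$\kappa_z\phi_z\le\sum_j\varepsilon\theta^j\,\mathbf 1_{U\cap D_j}^\top P\,g|_{E_j}.$$

Summing $Lg$ over stage $j$ gives $\sum_{i\in D_j}g_i\le2|Z|$. Since $g|_{E_j}\le\mathbf 1_{Z\cap E_j}+Pg|_{D_j}$, we get $\sum_{i\in E_j}g_i\le3|Z|\le12Jm$. Now apply (5) with $M=12J$, and use $\sum_j\theta^j\le1/3$. This gives $\kappa_z\phi_z\le432J^2\eta\varepsilon m=\kappa_z$, a contradiction. □

### 4.2. Submodularity at Bounded Capacity

#### 4.2.1. Monotonicity and Submodularity of Reach

The following is due to Rosenfeld & Globerson (2016). We include a proof, based on the multiplicative idea of (Shao & Xue), that allows several candidates per page.

**Lemma 5.** *For $\nu\ge0$, the function $c_\nu$ is monotone and submodular. In particular, capacity is monotone and subadditive, and $x_S(u)$ is nonincreasing in $S$.*

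*Proof.* Run the original walk in continuous time, with jump rates $w_{ij}$ and exit rates $\kappa_i$. Give each $u\in S$ a clock that rings at rate $a_u$ while the walk is at $i(u)$. The user reaches $\sigma$ exactly when some clock rings. If $t_j$ is the total time spent at $j$, then

$$h_S(i)=\mathbb E_i\Big[1-\prod_{u\in S}e^{-a_ut_{i(u)}}\Big].$$

The expression in brackets is monotone and submodular in $S$. □

For the rest of Sec. 4.2, let $k\ge2$. Fix a nonempty comparison set $O\subseteq N$ with $|O|\le2k$, and put $B=\kappa_\sigma+\operatorname{cap}(O)$. We say that $S$ **$\alpha$-covers** a set function $\Phi$ if

$$\alpha\,\Phi(S)\ge\Phi(O)\Big(1+\frac{\operatorname{cap}(S)}B\Big).$$

Such a set may use more capacity than $O$, provided that it gains proportionally more. Without knowing $O$, we will build short lists that contain covers of $c_\pi$, $c_d$ and $a$.

#### 4.2.2. Covering Reach

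Let $q=\lfloor k/2\rfloor$. The procedure $\mathrm{Levels}(\nu)$ considers every level set $N_t=\{u\in N:(G\nu)_u\ge t\}$. Inside each one, it runs $q$ greedy steps for $c_\nu$, stopping early if the set is exhausted, and lists the result. There are at most $|N|+1$ level sets, including the empty one.

**Lemma 6.** *Some set in $\mathrm{Levels}(\nu)$ 16-covers $c_\nu$.*

*Proof.* We may assume $c_\nu(O)>0$. Take $t=c_\nu(O)/(2B)$. By (3) and Lemma 5,

$$c_\nu(O\cap N_t)\ge\sum_{u\in O\cap N_t}(G\nu)_u\,x_O(u)\ge c_\nu(O)-t\operatorname{cap}(O)\ge c_\nu(O)/2.$$

For a monotone submodular function vanishing at $\emptyset$, $q$ greedy steps obtain a $1-e^{-q/r}$ fraction of the value of any set of size at most $r$ (Nemhauser et al., 1978). Here $r=2k\le6q$ and $1-e^{-1/6}\ge1/7$. So the greedy set $S\subseteq N_t$ satisfies $14c_\nu(S)\ge c_\nu(O)$.

By (3), also $2c_\nu(S)\ge2t\operatorname{cap}(S)=c_\nu(O)\operatorname{cap}(S)/B$. Add the two inequalities. □

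#### 4.2.3. Covering Link Weight

To cover $a$, we need a heavy set of small capacity. Define a positive definite matrix on the candidates by

$$\Gamma_{uv}=G_{i(u)i(v)}+\mathbb 1[u=v]/a_u.$$

**Lemma 7.** *Let $S\subseteq N$.*

*(a) If some $u\in N$ has $\Gamma_{uv}\ge s>0$ for all $v\in S$, then $\operatorname{cap}(S)\le1/s$.*

*(b) We have $a(S)^2\le\operatorname{cap}(S)\sum_{u,v\in S}a_u\Gamma_{uv}a_v$. For nonempty $S$ with unit weights, this gives $1/\operatorname{cap}(S)\le R+1/|S|$.*

*Proof.* By (3), the sum $\sum_{v\in S}\Gamma_{uv}x_S(v)$ equals 1 for $u\in S$ and equals $h_S(u)\le1$ otherwise. This proves (a).

Restricting to $S$, it also gives $a^\top\Gamma x_S=a(S)$ and $x_S^\top\Gamma x_S=\operatorname{cap}(S)$. So (b) follows from the Cauchy–Schwarz inequality for $\Gamma$. □

Let $q'=\lceil k/4\rceil$. The procedure $\mathrm{Balls}$ runs once for each threshold $\tau\in\{a_u:u\in N\}$, starting from $S=\emptyset$. A candidate is *available* if it lies outside $S$ and has weight at least $\tau$. While $|S|<q'$ and some candidate is available, it does the following.

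1. For each $u\in N$ and each positive entry $s$ of $\Gamma$, form $Q(u,s)$ from the $q'$ heaviest available $v$ with $\Gamma_{uv}\ge s$, or all of them if there are fewer.
2. Add to $S$ a piece $Q(u,s)$ that maximizes $s\cdot a(Q(u,s))$, and list the new $S$.

Every listed set has size at most $2q'-1\le\lceil k/2\rceil$.

**Lemma 8.** *Let $\lambda=1+\ln4k$. Some set in $\mathrm{Balls}$ $48\lambda$-covers $a$.*

*Proof.* Let $\tau=a(O)/(4k)$. The candidates of $O$ with weight at least $\tau$ have total weight at least $a(O)/2$. One run of the procedure behaves exactly as if its threshold were $\tau$.

Suppose that $a(S)<a(O)/16$ during this run. Then $|S|<k/4$, and the available part $O'$ of $O$ has $a(O')\ge a(O)/4$, so the run continues. By Lemma 7(b) and averaging, some $u\in O'$ satisfies

$$\sum_{v\in O'}\Gamma_{uv}a_v\ge\frac{a(O')}{\operatorname{cap}(O')}\ge\frac{a(O)}{4B}.$$

Order $O'$ as $v_1,v_2,\dots$ by decreasing $s_j=\Gamma_{uv_j}$, and let $b_j=a_{v_1}+\dots+a_{v_j}$. Then

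$$\sum_js_ja_{v_j}\le\max_j(s_jb_j)\sum_j\frac{a_{v_j}}{b_j}\le\max_j(s_jb_j)\Big(1+\ln\frac{a(O)}\tau\Big)=\lambda\max_j(s_jb_j).$$

The maximizing prefix has at most $2k\le8q'$ members, so its heaviest $q'$ members carry at least an eighth of its weight. The chosen piece $Q=Q(u,s)$ therefore has $s\,a(Q)\ge a(O)/(32\lambda B)$. Lemma 7(a) gives

$$\operatorname{cap}(Q)/B\le32\lambda\,a(Q)/a(O).$$

Take the first listed $S$ with $a(S)\ge a(O)/16$. All of its pieces obey this bound. By subadditivity,

$$a(O)\big(1+\operatorname{cap}(S)/B\big)\le(16+32\lambda)\,a(S)\le48\lambda\,a(S).\qquad\square$$

### 4.3. Near-Optimality of Stars

We now compare an arbitrary relinking with a single new page. Regard each end of a link in $F$ as a unit-weight candidate that joins its page to a blank $\sigma$.

**Theorem 9.** *For every multiset $F$ of at most $k$ unit-weight links, there is a subset $T$ of its ends with*

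$$f(F)\le f_0+6\big(1+\ln(2k(R+1))\big)\,\Lambda(T).$$

*Proof.* Assume $F\ne\emptyset$, and let $\Lambda^*$ be the largest value of $\Lambda$ on subsets of the ends. We reduce the network to the midpoints of the new links, and then integrate over level sets.

*Reduction to midpoints.* Let $\psi=L_F^{-1}(d+\gamma)\ge\mathbf 1$ be the vector of expected views, and put $H=L+2\operatorname{diag}(\gamma)$. For a link $l=\{i,j\}$, define

$$b_l=2(\mathbf 1_i+\mathbf 1_j),\qquad g_l=H^{-1}b_l,\qquad y_l=\tfrac12(\psi_i+\psi_j),$$

$$\rho_l=\pi^\top g_l\ge0,\qquad \mu_l=(d+\gamma)^\top g_l>0.$$

Since $L_F=H-\frac14\sum_lb_lb_l^\top$, we have

$$\psi=H^{-1}(d+\gamma)+\sum_ly_lg_l.\tag{6}$$

Now $H^{-1}\le G$ entrywise, $\sum_lb_l=2\gamma$, and $y_l\ge1$. Multiplying (6) by $\pi^\top$ therefore gives

$$f(F)\le f_0+\tfrac32\sum_l\rho_ly_l.\tag{7}$$

Multiplying (6) by each $b_l^\top$ gives $Ky=\mu$, where $K=4I-[b_l^\top H^{-1}b_{l'}]_{l,l'}$. This symmetric matrix has nonpositive off-diagonal entries. Its row sums are nonnegative, because $\sum_lg_l=\mathbf 1-H^{-1}\kappa\le\mathbf 1$. Hence there are coefficients $\omega\ge0$ such that, for all vectors $\zeta,\zeta'$,

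$$\zeta^\top K\zeta'=\sum_{l<l'}\omega_{ll'}(\zeta_l-\zeta_{l'})(\zeta'_l-\zeta'_{l'})+\sum_l\omega_l\zeta_l\zeta'_l.\tag{8}$$

Completing the square also gives

$$\zeta^\top K\zeta=\min_\chi\Big[\chi^\top L\chi+2\sum_{l=\{i,j\}}\big((\chi_i-\zeta_l)^2+(\chi_j-\zeta_l)^2\big)\Big].\tag{9}$$

*Comparison with a star.* Let $Z\subseteq F$ be nonempty, let $T$ be its set of ends, and put $g_Z=\sum_{l\in Z}g_l$. Then

$$g_Z=2H^{-1}A_T\mathbf 1\le2(L+A_T)^{-1}A_T\mathbf 1=2h_T.$$

Moreover, $(\kappa+2\gamma)^\top g_Z=\mathbf 1^\top Hg_Z=2|T|$, so $\gamma^\top g_Z\le|T|$. Writing $\rho(Z)$ and $\mu(Z)$ for sums over $Z$, we obtain

$$\rho(Z)\,\mu(Z)\le2c_\pi(T)\cdot2V(T)\le4\Lambda^*\operatorname{cap}(T).\tag{10}$$

*Capacity of level sets.* For $0\le s<\max_l y_l$, let $Z_s=\{l:y_l>s\}$, let $T_s$ be its set of ends, and define

$$r(s)=\int_0^s\frac{dt}{\mu(Z_t)}.$$

Fix such an $s>0$, and put

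$$\zeta_l=\int_0^{\min(y_l,s)}\frac{dt}{\mu(Z_t)},\qquad \zeta'_l=\int_0^{\min(y_l,s)}\frac{dt}{\mu(Z_t)^2}.$$

By Cauchy–Schwarz, $(\zeta_l-\zeta_{l'})^2\le(y_l-y_{l'})(\zeta'_l-\zeta'_{l'})$ and $\zeta_l^2\le y_l\zeta'_l$. So (8) gives

$$\zeta^\top K\zeta\le y^\top K\zeta'=\sum_l\mu_l\zeta'_l=r(s).$$

On $Z_s$ we have $\zeta_l=r(s)$. Comparing (9) with (4) yields $\zeta^\top K\zeta\ge r(s)^2\operatorname{cap}(T_s)$. Thus $\operatorname{cap}(T_s)\le1/r(s)$.

We also have $\operatorname{cap}(T_s)\le|T_s|\le2k$. Lemma 7(b) gives $\operatorname{cap}(T_s)\ge1/(R+1)$, so $r(s)\le R+1$.

*Integration.* Using (10) and changing variables from $s$ to $r$,

$$\sum_l\rho_ly_l=\int_0^{\max y}\rho(Z_s)\,\mu(Z_s)\,r'(s)\,ds\le4\Lambda^*\int_0^{R+1}\min\{2k,1/r\}\,dr.$$

The last integral equals $1+\ln(2k(R+1))$. Substituting into (7) completes the proof. □

The blank page can be replaced by an existing one. For a set $T$ of unit-weight candidates, let $F_z$ be the star $\{\{z,i(u)\}:u\in T\}$.

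**Lemma 10.** *If $\sigma$ is blank, some page $z$ has $f(F_z)\ge\Lambda(T)/6$.*

*Proof.* Assume $T\neq\emptyset$. Put $\ell=V(T)/\operatorname{cap}(T)$, so that $\Lambda(T)=c_\pi(T)\,\ell$. For any $z$, the ends of $F_z$ include $T$, so a user clicks a new link with probability at least $c_\pi(T)$. This settles the case $\ell<6$.

Let $\ell\ge6$, and let $h'$ list the probabilities of reaching $z$ after $F_z$ is added. In the clock description of Lemma 5, this happens exactly when a clock of $T$ rings or the original walk reaches $z$. Hence

$$\max\{h_T,\ G_{\cdot z}/G_{zz}\}\le h'\le h_T+G_{\cdot z}/G_{zz}.$$

By (1), the expected number of views from $z$ in the new site satisfies

$$\psi_z\ge\frac{\max\{V(T),\ (Gd)_z/G_{zz}\}}{\operatorname{cap}(T)+1/G_{zz}}.$$

There are two cases.

1. If $c_d(T)\ge V(T)/2$, then (3) provides a page $z$ with $(Gd)_z\ge\ell/2$. This gives $\psi_z\ge\ell/3$.
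2. Otherwise $|T|\ge V(T)/2\ge2\operatorname{cap}(T)$, and Lemma 7(b) gives $1/R\le2\operatorname{cap}(T)$. Taking $z$ with $G_{zz}=R$ again gives $\psi_z\ge\ell/3$.

In both cases, $f(F_z)\ge c_\pi(T)(\psi_z-1)\ge c_\pi(T)\,\ell/6$. □

## 5. The Algorithm

### 5.1. Combining the covers

Half of the budget brings users to $\sigma$, and the other half attaches $\sigma$ to places where they stay. Evaluating $h_S$, $\Lambda$ or $f$ takes one linear solve, so the algorithm runs in polynomial time. We assume $k\ge2$, since $k=1$ is solved exactly by enumeration in both problems.

**Algorithm 1** Level-set solver

```
function TwoWayLinking(site, σ, N, k)
    Compute G and Γ
    First  ← Levels(π)
    Second ← {∅} ∪ Levels(d) ∪ Balls
    z ← a page with G[z,z] = R
    for j ← 1, ..., ⌊k/2⌋ do
        if z has at least j candidates, add a set of j of them to Second
    end for
    return S1 ∪ S2 maximizing Λ over S1 in First and S2 in Second
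end function
```

**Lemma 11.** *The output $S$ has at most $k$ elements. For every $O\subseteq N$ with $|O|\le2k$,*

$$\Lambda(O)\le16(17+\beta)\,\Lambda(S),\qquad \beta=\min\Big\{48(1+\ln4k),\ \frac{16}{1-p}\Big\}.$$

*If all candidates have unit weight and every page has $2k$ of them, one may take $\beta=12$.*

*Proof.* The size is at most $\lfloor k/2\rfloor+\lceil k/2\rceil=k$. Let $O\neq\emptyset$, and take $S_1$ from Lemma 6 with $\nu=\pi$. For any $S_2$, subadditivity gives

$$\kappa_\sigma+\operatorname{cap}(S_1\cup S_2)\le B\Big(1+\frac{\operatorname{cap}(S_1)}B\Big)\Big(1+\frac{\operatorname{cap}(S_2)}B\Big).$$

Let $\Phi$ be one of the three terms $d_\sigma$, $c_d$, $a$ of $V$. If a listed set $S_2$ $\alpha$-covers $\Phi$, monotonicity therefore yields

$$\frac{c_\pi(O)\,\Phi(O)}B\le16\alpha\,\Lambda(S_1\cup S_2)\le16\alpha\,\Lambda(S).\tag{11}$$

The empty set 1-covers the constant $d_\sigma$, and Lemma 6 gives a 16-cover of $c_d$. For $\Phi=a$ we have three bounds on the left side of (11).

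1. Lemma 8 gives $\alpha=48(1+\ln4k)$.
2. If $O$ has total weight $w$ at page $i$, then $h_O(i)\ge w/(d_i+w)$, so $d_ih_O(i)\ge(1-p)w$. Thus $a(O)\le c_d(O)/(1-p)$, and the bound for $c_d$ gives the bound for $a$ with $\alpha=16/(1-p)$.
3. In the unit-weight case, take $j=\min\{\lfloor k/2\rfloor,|O|\}\ge|O|/6$ candidates at $z$. Their capacity is $1/(R+1/j)$, which is at most $\operatorname{cap}(O)$ by Lemma 7(b). They therefore 12-cover $a$.

Summing over the three terms of $V$ proves the lemma. □

### 5.2. Guarantees

**Theorem 12.** *For $k\geq 2$, Tagging on undirected sites has a deterministic polynomial-time $O(\min\{\log k,\,1/(1-p)\})$-approximation.*

*Proof.* Return the better of $\emptyset$ and the output $S$ of Algorithm 1. For an optimal $O$, Lemmas 1 and 11 give

$$f(O)\le f_0+2\Lambda(O)\le f_0+32(17+\beta)\,f(S).\qquad\square$$

The same lists serve a creator who wants to maximize the expected number of views of $\sigma$. That number equals $c_\pi(S)(d_\sigma+a(S))/(\kappa_\sigma+\operatorname{cap}(S))$. Repeating the proof of Lemma 11 without the term $c_d$ shows that the best listed union is an $O(\log k)$-approximation for it.

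**Theorem 13.** *Relinking on undirected sites, with unit-weight links and with parallel links and loops allowed, has a deterministic $O(\log(2k(R+1)))$-approximation. It runs in time polynomial in the input size and $k$, and its output is a star or empty.*

*Proof.* Run Algorithm 1 with a blank $\sigma$ and $2k$ unit-weight candidates per page, obtaining $S$. Return the best of the empty solution and the $n$ stars $F_z$ built from $S$.

Let $F$ be optimal, and take $T$ from Theorem 9. Since $|T|\le2k$, Lemmas 11 and 10 give

$$\Lambda(T)\le464\,\Lambda(S)\le2784\max_zf(F_z).$$

Substitute this into Theorem 9. □

For a connected unweighted $n$-vertex graph with a target set, let $\kappa_i$ count the edges from $i$ into the target. The expected hitting time is then $f+1$, and $R\le n$. New edges into the target never increase the hitting time. Theorem 13 thus gives an $O(\log nk)$-approximation for maximizing it by adding $k$ edges, with parallel edges and loops allowed.

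## 6. Examples

### 6.1. The earlier greedy rules

Take a blank $\sigma$, $k\ge2$, and three isolated pages, where $Y$ is large.

| Page | Entry probability | Exit weight | Loop weight | Candidate weight |
|---|---|---|---|---|
| 1 | 2/3 | $Y$ | 0 | $Y$ |
| 2 | 1/3 | 1 | 0 | 1 |
| 3 | 0 | 1 | $Y$ | 1 |

Here $p=1/2$. The greedy rules for reach and for session length both choose page 1 first. Every set containing it has capacity at least $Y/2$, volume at most $2Y+3$, and reach at most $1/2$. By Lemma 1, its value is at most 10.

In contrast, $f(\{2,3\})\ge Y/12$. Both rules therefore lose an unbounded factor in the two-way model. Since $f(\{2\})$ is constant and $f(\{3\})=0$, the example also shows that $f$ is neither monotone nor submodular.

### 6.2. Tightness of the star bound

For $j=1,\dots,k$, take two isolated pages, each with exit weight $4^{-j}$. The first has entry probability proportional to $2^{-j}$. The second has no entries and has a loop that brings its total weight to $Y2^{-j}$, where $Y\ge(2k+1)2^k$. Then $f_0=0$ and $R=4^k$.

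Linking pair $j$ makes the Green function between its pages at least $4^j/3$. Linking all $k$ pairs therefore gives $f(F)\ge kY/3-1$.

Now let $T$ be any nonempty set of ends, and let $j$ be its smallest index. Then

$$c_\pi(T)\le4\cdot2^{-j},\qquad V(T)\le3Y2^{-j},\qquad \operatorname{cap}(T)\ge4^{-j}/2.$$

Hence $\Lambda(T)\le24Y$. The gap is $\Omega(k)=\Omega(\log kR)$, so Theorem 9 is tight up to a constant on this family.

## 7. Conclusions

With two-way links on an undirected site, session length can be approximated without any bound on how often users return. The main step is greedy reach maximization, restricted to suitable level sets of the Green function. The single-page problem also captures unrestricted unit-weight relinking up to a logarithmic factor.

Our constants are large, and we have not tested the algorithm on data. The guarantees concern total session length rather than its increase over $f_0$. The lower bounds exclude constant factors but do not show that logarithmic ones are necessary. It also remains open whether Theorem 13 holds when the resulting graph must be simple.

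## References

Adriaens, F., Wang, H., and Gionis, A. Minimizing hitting time between disparate groups with shortcut edges. In *KDD*, 2023.

Andersen, R., Chung, F., and Lang, K. Local graph partitioning using PageRank vectors. In *FOCS*, 2006.

Baier, G., Erlebach, T., Hall, A., Köhler, E., Kolman, P., Pangrác, O., Schilling, H., and Skutella, M. Length-bounded cuts and flows. *ACM Transactions on Algorithms*, 7(1), 2010.

Benjamini, I., Pemantle, R., and Peres, Y. Martin capacity for Markov chains. *Annals of Probability*, 23(3), 1995.

Gionis, A., Mazzetto, A., and Sarpe, I. Optimizing expected random-walk escape via link insertions. arXiv:2612.26490, 2026.

Iyer, R. and Bilmes, J. Submodular optimization with submodular cover and submodular knapsack constraints. In *NIPS*, 2013.

Lyons, R. and Peres, Y. *Probability on Trees and Networks*. Cambridge University Press, 2016.

Maz'ya, V. *Sobolev Spaces*, 2nd edition. Springer, 2011.

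Meyerson, A. and Tagiku, B. Minimizing average shortest path distances via shortcut edge addition. In *APPROX*, 2009.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.

Olsen, M., Viglas, A., and Zvedeniouk, I. A constant-factor approximation algorithm for the link building problem. In *COCOA*, 2010.

Raghavendra, P. and Steurer, D. Graph expansion and the unique games conjecture. In *STOC*, 2010.

Rosenfeld, N. and Globerson, A. Optimal tagging with Markov chain optimization. In *NIPS*, 2016.

Shao, S. and Xue, J. Bounce rate optimization with Markov traffic models. Manuscript, Columbia University.

Svitkina, Z. and Fleischer, L. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6), 2011.

Talenti, G. Elliptic equations and rearrangements. *Annali della Scuola Normale Superiore di Pisa*, 3(4), 1976.

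Telcs, A. The Einstein relation for random walks on graphs. *Journal of Statistical Physics*, 122, 2006.
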